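\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}

\title[Optimal flows for vector valued measures]{Uniqueness and stability of the optimal flow in $L^1$ optimal transport for vector valued measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Todeschi, M\'etivier and Mirebeau proved existence and duality for three $L^1$ transport problems between vector valued measures: a balanced one, and two unbalanced ones with total variation and quadratic penalization. We show that, for square integrable data, each of these problems has exactly one minimizer among measures, and that the optimal flow satisfies an $L^2$ estimate with a sharp constant. The distance from an approximate solution to the minimizer is controlled by the duality gap. The modulus is logarithmic in general, and of H\"older type for data of bounded variation in the balanced and quadratic cases. We deduce convergence rates for the flows computed by finite differences. In contrast with scalar transport, there are data lying in every $L^p$ with $p<2$ for which no optimal flow is absolutely continuous.
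\end{abstract}

\maketitle

\section{Introduction}

Beckmann's formulation of $L^1$ optimal transport looks for a flow of least mass with prescribed divergence. It makes sense for vector valued data, and is used in this form in \cite{TMM} to compare multi-component seismic signals. Since the cost is one-homogeneous, convexity alone does not tell whether the optimal flow is unique, whether it is a function, or whether an almost optimal flow is close to it. This paper addresses these three questions.

\subsection{Optimal transport of vector valued measures}

Let $\Omega\subset\R^d$ be a convex body and $V$ a Euclidean space of dimension $n$. Given two $V$-valued measures $\mu,\nu$ on $\Omega$, set $f=\nu-\mu$. A pair of measures $(\sigma,\delta)$ on $\Omega$, valued in $V^d$ and $V$, is \emph{admissible} for $f$ if $-\dv\sigma+\delta=f$ with no flux through the boundary:
\begin{equation}\label{eq:adm}
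\int\nabla\psi:\sigma+\int\psi\cdot\delta=\int\psi\cdot f\qquad\text{for all }\psi\in C^1(\R^d;V).
\end{equation}
With the Frobenius norm on $V^d$, and for $\lambda>0$, the three costs of \cite{TMM} are
\[
J_0=\int|\sigma|\ \text{ with }\delta=0,\qquad
J_1=\int|\sigma|+\lambda\int|\delta|,\qquad
J_2=\int|\sigma|+\frac\lambda2\int|\delta|^2 .
\]
We index them by $q\in\{0,1,2\}$. The balanced case $q=0$ requires $\int f=0$, and for $q=2$ one takes $f\in L^2$. By \cite[Theorems 3.2, 3.4, 3.5 and 3.8]{TMM}, the minimum $T_q$ of $J_q$ over admissible pairs is attained, and
\begin{equation}\label{eq:dual}
T_0=\max_{|\nabla\phi|\le1}\int f\cdot\phi,\quad
T_1=\max_{\substack{|\nabla\phi|\le1\\|\phi|\le\lambda}}\int f\cdot\phi,\quad
T_2=\max_{|\nabla\phi|\le1}\int_\Omega\Big(f\cdot\phi-\frac{|\phi|^2}{2\lambda}\Big).
\end{equation}
The optimal potential is moreover shown there to be unique for $q=2$. The flow is obtained only as a measure, and its uniqueness is not addressed.

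\subsection{Uniqueness and summability of flows}

For $n=1$, the flow is a superposition of segments given by an optimal plan. For absolutely continuous data it is unique \cite{Amb,FM}, and it belongs to $L^p$ when $f$ does, for all $1\le p\le\infty$ \cite{DEP,DP,San}. Most of these results rest on the geometry of transport rays. An exception is the estimate of De Pascale, Evans and Pratelli \cite{DEP}, obtained by integrating by parts in an elliptic approximation in the spirit of \cite{EG}.

For $n\ge2$ there is no such description by rays. Ciosmak studied the version of the problem in which $\nabla\phi$ is measured by the operator norm. He showed that optimal plans may fail to exist \cite{Cio1}, proved duality for the flow formulation, and asked whether absolutely continuous data have an absolutely continuous transport density \cite[Section 1.7]{Cio2}. For the Frobenius norm, Katzourakis and Moser \cite{KM} constructed mass minimizing vector valued flows with sources on the boundary, and studied the regularity of their direction. To our knowledge, for $n,d\ge2$, neither uniqueness nor absolute continuity of the flow was known for the problems above, even for smooth $f$.

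\subsection{Contribution and structure of the paper}

Suppose that $\Omega$ lies in a ball of radius $R$ and that $f\in L^2(\Omega;V)$, which is the hypothesis of \cite[Theorem 3.8]{TMM}. Our main results, Theorems \ref{thm:main} and \ref{thm:quad}, state that for every $q\in\{0,1,2\}$ and in all dimensions the minimizer $(\sigma,\delta)$ is unique, and that
\begin{equation}\label{eq:L2}
\frac{\pi^2}{4R^2}\|\sigma\|_2^2+\|\delta\|_2^2\le\|f\|_2^2 .
\end{equation}
In addition, any pair of measures $(\tilde\sigma,\tilde\delta)$ which is optimal and admissible up to an error $\eps\in(0,\frac12]$ satisfies, in the bounded Lipschitz norm,
\begin{equation}\label{eq:log}
\|\tilde\sigma-\sigma\|_\flat+\|\tilde\delta-\delta\|_\flat\le\frac{C}{\sqrt{\log(1/\eps)}} .
\end{equation}
If $f$ also has bounded variation and $q\in\{0,2\}$, the right-hand side improves to $C\eps^\alpha$ with $\alpha=\alpha(d)>0$ (Theorems \ref{thm:holder} and \ref{thm:quad}). The Frobenius version of Ciosmak's question thus has a positive answer for $L^2$ data. Theorem \ref{thm:singular} shows that the answer is negative in $L^p$ for every $p<2$.

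Transport rays are replaced in our proofs by an estimate on the oscillation of $\nabla\phi$ around the support of an almost optimal flow (Lemma \ref{lem:osc}). For the H\"older bound we combine it with an iteration which removes the common part of two flows, a quantitative form of the renormalization idea of DiPerna and Lions \cite{DL}. For \eqref{eq:L2} we adapt the integration by parts of \cite{DEP} to systems and to weighted costs. For \eqref{eq:log} we use the logarithmic Kantorovich distances of Seis \cite{Seis}, which go back to Crippa and De Lellis \cite{CDL}. As in \cite{Jab}, a bound on these distances which grows more slowly than the logarithm is enough.

Section \ref{sec:not} fixes the notation and Section \ref{sec:main} treats the three problems in turn. Section \ref{sec:disc} concerns the finite difference scheme of \cite{TMM}, and Section \ref{sec:sharp} the sharpness of the results.

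\section{Notations}\label{sec:not}

We identify $V$ with $\R^n$ and $V^d$ with the $n\times d$ matrices. All norms $|\cdot|$ are Euclidean, $A:B$ is the Frobenius product, and $\|\cdot\|_p$ is the $L^p$ norm. We assume that $\Omega\subset B_R$, the closed ball of radius $R$ centered at the origin. Except in Theorem \ref{thm:singular}, $\|f\|_2\le M$, and $f$ is extended by zero outside $\Omega$. Constants $C$ depend only on $\Omega,R,n,\lambda,M$, and constants $C_d$ only on $d$. For a vector valued measure $\tau$ on $\Omega$ we set
\[
\|\tau\|_\flat=\sup\Big\{\int\zeta\cdot\tau\ :\ |\zeta|\le1,\ \Lip\zeta\le1\Big\}.
\]

A pair $(\tilde\sigma,\tilde\delta)$ is an \emph{$\eps$-solution} if $J_q(\tilde\sigma,\tilde\delta)\le T_q+\eps$ and if it is admissible for some measure $\tilde f$ with $\|\tilde f-f\|_\flat\le\eps$. For $\eps\le1$ such pairs have bounded mass, so stability estimates need only be proved for small $\eps$.

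\begin{lemma}\label{lem:corr}
Let $\eps\le1$. Every $\eps$-solution is within $\|\cdot\|_\flat$-distance $C\eps$ of a pair admissible for $f$ with cost at most $T_q+C\eps$. If $\|\tilde f-f\|_\flat\le\eps$, every minimizer for $\tilde f$ is a $C\eps$-solution.
\end{lemma}
\begin{proof}
Let $b$ be the mean value of $f-\tilde f$ on $\Omega$. Then $|b|\le C\eps$, and $b=0$ if $q=0$. By the first formula in \eqref{eq:dual}, there is a flow $\tau$ with $-\dv\tau=f-\tilde f-b$ and $\int|\tau|\le C\eps$. Adding $(\tau,b)$ to the pair proves the first claim. Subtracting it from a minimizer for $f$ proves the second.
\end{proof}

Let $\Pi:\R^d\to\Omega$ be the map which applies to each coordinate the $4R$-periodic triangular wave equal to the identity on $[-R,R]$, and then projects onto $\Omega$. It is periodic, $1$-Lipschitz, and fixes $\Omega$. We extend potentials and test functions by composing with $\Pi$, so that they are also functions on the torus $\T=\R^d/(4R\mathbb Z)^d$. This preserves the constraint $|\nabla\phi|\le1$, by the chain rule for smooth $\phi$ and by uniform approximation in general.

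If $\int f=0$, potentials can be normalized so that $|\phi|\le2R$, and therefore $T_0=T_1$ for $\lambda=2R$. When $q=0$ we use this value of $\lambda$. Until the end of Section \ref{ssec:unbal}, $\phi$ is a fixed maximizer for $T_1$, extended as above, and $P=\nabla\phi$.

We write $\varrho_s$ for a standard mollifier supported in $B_s$, and $k_s$ for the probability density proportional to $\exp(-|z|/s)$. The latter satisfies
\begin{equation}\label{eq:kernel}
|\nabla k_s|\le k_s/s,\qquad k_s(z+z')\le3k_s(z)\quad\text{if }|z'|\le s .
\end{equation}
We set $\phi_s=k_s*\phi$, $P_s=k_s*P$ and $\Theta(s)=\int f\cdot(\phi-\phi_s)$, so that $0\le\Theta(s)\le Cs$. For matrices $N,Q$ with $|Q|\le1$ we define
\[
e(N,Q)=1+|N|^2-2N:Q=|N-Q|^2+1-|Q|^2 .
\]
This function is affine in $Q$, and it dominates both $|N-Q|^2$ and $(1-|N|)^2$.

Finally, let $(\sigma,\delta)$ be a compactly supported pair in $\R^d$ satisfying \eqref{eq:adm}, and let $\psi\in C^1$ satisfy $|\nabla\psi|\le1$ and $|\psi|\le\lambda$. Then
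\begin{equation}\label{eq:gap}
\int\big(|\sigma|-\nabla\psi:\sigma\big)+\int\big(\lambda|\delta|-\psi\cdot\delta\big)
=J_1(\sigma,\delta)-T_1+\int f\cdot(\phi-\psi),
\end{equation}
and both integrands on the left are non-negative. Taking $\psi=\phi_s$ and $s\to0$ shows that enlarging $\Omega$ does not change $T_1$. For integrable pairs, Lipschitz test functions such as $\psi=\phi$ are allowed in \eqref{eq:adm} and \eqref{eq:gap}.

\section{Uniqueness and stability of the optimal flow}\label{sec:main}

We begin with the balanced problem and data of bounded variation, for which the proof uses only convolutions. General $L^2$ data are treated in Section \ref{ssec:unbal}, together with the total variation penalization. The quadratic penalization is then reduced to the balanced case.

\subsection{Balanced case}\label{ssec:bal}

The following lemma is used in both stability proofs.

\begin{lemma}\label{lem:osc}
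Let $\rho\ge0$ and a matrix field $N$ be given on $\T$, or with compact support in $\R^d$, with $\rho(1+|N|^2)$ integrable. Assume that $F=-\dv(\rho N)$ is a function and that $I=\int|F|^2/\rho<\infty$. Then for all $s>0$
\[
\int\rho\,e(N,P_s)\le2\int\rho\,e(N,P)+C_d\,s^2I .
\]
\end{lemma}
\begin{proof}
Call $h(s)$ the left-hand side, with $P_0=P$. Then $h(s)-h(0)=2\int F\cdot(\phi-\phi_s)$, so $h$ is Lipschitz. Since $k_1$ is even,
\[
\partial_s\phi_s(x)=\int k_1(z)\big(P(x+sz)-N(x)\big)z\,dz,
\]
and the Cauchy--Schwarz inequality gives $|\partial_s\phi_s|^2\le C_d\,e(N,P_s)$. Hence $|h'|\le2\sqrt{C_dIh}$, and $\sqrt{h(s)}\le\sqrt{h(0)}+s\sqrt{C_dI}$.
\end{proof}

We call \emph{state} a quadruple $S=(m_1,m_2,\sigma_1,\sigma_2)$ of Lipschitz functions on $\T$, with $m_i>0$, such that $-\dv\sigma_1=-\dv\sigma_2=:F$. We write $\sigma_i=m_iN_i$, $m=m_1+m_2$, $\theta=m_1/m$, and
\[
g=\sum_{i=1}^2m_i\,e(N_i,P),\qquad \Gc(S)=\int_\T g,\qquad \Ic(S)=\int_\T\frac{|F|^2}{m}.
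\]
Both functionals are convex in $S$. They behave under convolution as follows:
\begin{equation}\label{eq:conv}
\Ic(k_s*S)\le\Ic(S),\qquad \Gc(k_s*S)\le2\Gc(S)+C_d\,s^2\Ic(S).
\end{equation}
Indeed, Jensen's inequality gives the first bound, and also
\[
\Gc(k_s*S)\le\sum_i\int m_i\,e(N_i,P_s)=\Gc(S)+\int m\,e(N,P_s)-\int m\,e(N,P),
\]
where $N=(\sigma_1+\sigma_2)/m$. One concludes with Lemma \ref{lem:osc} and $m\,e(N,P)\le g$.

The next lemma decreases $\Ic$ by a fixed factor, while the difference of the two flows is only mollified.

\begin{lemma}\label{lem:step}
There is $K=K(d)\ge2$ with the following property. Let $r,\Lambda>0$ and let $S$ be a state with $\Ic(S)\le\Lambda$ and $\Gc(S)\le r^2\Lambda$. Then there are a state $S'$ and a probability density $Q$ on $\R^d$, with first moment at most $Kr$, such that
\[
\Ic(S')\le\tfrac34\Lambda,\qquad \Gc(S')\le(Kr)^2\,\tfrac34\Lambda,\qquad \sigma_1'-\sigma_2'=Q*(\sigma_1-\sigma_2).
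\]
\end{lemma}
\begin{proof}
To any state we associate a reduced state $S^*$ by subtracting a common flow:
\[
m_1^*=\theta^2m,\qquad m_2^*=(1-\theta)^2m,\qquad \sigma_i^*=\sigma_i-(1-\theta)^2\sigma_1-\theta^2\sigma_2 .
\]
One computes $N_1^*=N_1+(1-\theta)(N_1-N_2)$, $N_2^*=N_2+\theta(N_2-N_1)$, and
\[
F^*=2\theta(1-\theta)F-2m\theta(1-\theta)(N_1-N_2)\nabla\theta .
\]
Since $m\theta(1-\theta)|N_1-N_2|^2\le\sum_im_i|N_i-P|^2\le g$, it follows that
\begin{equation}\label{eq:red}
m^*\ge\tfrac12m,\qquad g^*\le10g,\qquad |F^*|\le\tfrac12|F|+\big(g\,m|\nabla\theta|^2\big)^{1/2}.
\end{equation}

We make the last term small by averaging over $L$ scales, with $L$ chosen below. Let $s_j=2^jr$, $S^0=S$ and $S^j=k_{s_j}*S^{j-1}$ for $1\le j\le L$. Superscripts $j$ refer to $S^j$. By \eqref{eq:conv} and induction,
\begin{equation}\label{eq:chain}
\Ic(S^j)\le\Lambda,\qquad \Gc(S^j)\le C_d\,s_j^2\Lambda .
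\end{equation}
We have
\[
m^j(y)\nabla\theta^j(y)=\int\nabla k_{s_j}(y-x)\big(\theta^{j-1}(x)-\theta^j(y)\big)m^{j-1}(x)\,dx .
\]
Hence, by \eqref{eq:kernel} and the Cauchy--Schwarz inequality, $s_j|\nabla\theta^j|\le1$ and
\[
s_j^2\,m^j|\nabla\theta^j|^2\le k_{s_j}*\big(m^{j-1}(\theta^{j-1})^2\big)-m^j(\theta^j)^2 .
\]
Let $Q_j=k_{s_{j+1}}*\dots*k_{s_L}$, with $Q_L$ the Dirac mass. After convolution with $Q_j$ the right-hand sides telescope, so that pointwise
\begin{equation}\label{eq:tele}
\sum_{j=1}^LQ_j*\big(s_j^2\,m^j|\nabla\theta^j|^2\big)\le Q_0*m=m^L .
\end{equation}

Define $S'=\frac1L\sum_{j=1}^LQ_j*(S^j)^*$ and $Q=Q_0$. Then $\sigma_1'-\sigma_2'=Q*(\sigma_1-\sigma_2)$. By \eqref{eq:red}, \eqref{eq:tele} and the Cauchy--Schwarz inequality, $m'\ge\frac12m^L$ and
\[
|F'|\le\frac12Q_0*|F|+\frac{\sqrt{m^L}}L\Big(\sum_{j=1}^Ls_j^{-2}\,Q_j*g^j\Big)^{1/2}.
\]
Using $\int(Q_0*|F|)^2/m^L\le\Lambda$ and \eqref{eq:chain}, we get $\Ic(S')\le2\big(\frac12+\sqrt{C_d/L}\big)^2\Lambda$. This is at most $\frac34\Lambda$ for a suitable $L=L(d)$.

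Lastly, \eqref{eq:red}, \eqref{eq:chain} and $s_j|\nabla\theta^j|\le1$ give $\Ic((S^j)^*)\le C_d\Lambda$ and $\Gc((S^j)^*)\le C_ds_j^2\Lambda$. By \eqref{eq:conv} and convexity, $\Gc(S')\le C_ds_L^2\Lambda$. It remains to take for $K$ a large multiple of $2^L$.
\end{proof}

\begin{theorem}\label{thm:holder}
There is $\alpha=\alpha(d)>0$ such that the following holds. Let $q=0$ and assume that $\|f\|_{BV(\Omega)}\le M$. Then the optimal flow $\sigma$ is unique, and every $\eps$-solution with $\eps\le\frac12$ satisfies $\|\tilde\sigma-\sigma\|_\flat\le C\eps^\alpha$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:corr}, it suffices to compare two flows $\tilde\sigma_1,\tilde\sigma_2$ admissible for $f$, of mass at most $T_0+\eps$. We regard them as measures on $\T$, where the total variation of $\nabla f$ is at most $C$. Let $r=\sqrt\eps$ and $\ell=\log(1/\eps)$. Consider the state
\[
m_i=k_r*|\tilde\sigma_i|+\eps,\qquad \sigma_i=k_r*\tilde\sigma_i,\qquad F=k_r*f .
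\]
By symmetry of the kernel,
\[
\Theta(r)=\frac12\int k_r(z)\int_\T\big(f(x+z)-f(x)\big)\cdot\big(\phi(x+z)-\phi(x)\big)\,dx\,dz\le Cr^2 .
\]
Therefore, with $N=(\sigma_1+\sigma_2)/m$, and since $|N_i|\le1$,
\begin{equation}\label{eq:G0}
\Gc(S)\le2\int m(1-N:P)\le C\eps+4\Theta(r)\le Cr^2 .
\end{equation}

We next bound $\Ic(S)$. Write $\tilde\sigma_i=E_i\,\tilde m_i$, where $\tilde m_i=|\tilde\sigma_i|+\eps\,dx$ and $|E_i|\le1$. Then
\[
m(y)\dv N(y)=\sum_i\int\big(E_i(x)-N(y)\big)\nabla k_r(y-x)\,d\tilde m_i(x).
\]
By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, $r^2|\dv N|^2\le1-|N|^2\le2(1-N:P)$. Thus $\int m|\dv N|^2\le C$ by \eqref{eq:G0}. We multiply $2F=-N\nabla m-m\dv N$ by $F/m$ and integrate by parts:
\[
2\Ic(S)=\int(\log m)\,N:\nabla F+\int(\log m-1)\,F\cdot\dv N\le C\ell+C\ell\sqrt{\Ic(S)} .
\]
Here we used $\eps\le m\le Cr^{-d}$. Hence $\Ic(S)\le C\ell^2$.

Apply Lemma \ref{lem:step} $j$ times, starting from $\Lambda=C\ell^2$, where $j$ is the largest integer with $K^jr\le\sqrt r$. We obtain a state $\bar S$ with $\Gc(\bar S)+\Ic(\bar S)\le C(3/4)^j\ell^2$ and $\bar\sigma_1-\bar\sigma_2=\bar Q*(\tilde\sigma_1-\tilde\sigma_2)$, where the probability density $\bar Q$ has first moment at most $C\sqrt r$. Every state satisfies
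\[
\sum_i\int m_i(1+|N_i|^2)=\Gc+4\int F\cdot\phi\le\Gc+\frac12\int m+8\|\phi\|_\infty^2\,\Ic,
\]
so that $\int|\sigma_1|+\int|\sigma_2|\le C(\Gc+\Ic)$. Applying this to $\bar S$ gives
\[
\|\tilde\sigma_1-\tilde\sigma_2\|_\flat\le C\eps^{1/4}+C(3/4)^j\ell^2 .
\]
The result follows for any $\alpha<\log(4/3)/(4\log K)$.
\end{proof}

\subsection{Unbalanced case}\label{ssec:unbal}

For $f\in L^2$ the above bound on $\Ic$ is not available. We shall instead construct particular almost optimal flows to which Lemma \ref{lem:osc} applies. The construction allows a weight $c$ in the cost,
\[
J^c(\sigma,\delta)=\int c\,|\sigma|+\lambda\int|\delta| .
\]
Varying $c$ will transfer the information from these particular flows to all the others.

\begin{proposition}\label{prop:approx}
Let $B=B_{R'}$ with $R'\in\{R,R+1\}$. There is $\kappa_0=\kappa_0(d,R)\in(0,\frac12]$ with the following property. Let $c-1$ have compact support in the interior of $B$, with $\kappa:=\|c-1\|_{C^2}\le\kappa_0$. Then there are pairs $(\sigma,\delta)$ admissible for $f$ in $B$, depending on a parameter $\eta\in(0,1)$, with $\sigma=aN$, $\eta\le a\le1/\eta$ and $a,N,\sigma,\delta\in H^1(B)$, such that as $\eta\to0$:
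\begin{enumerate}
\item[(i)] $\limsup\big(\|a\|_2+\|N\|_2+\|\sigma\|_2+\|\dv\sigma\|_2+\|N\nabla a\|_2\big)\le C$;
\item[(ii)] $\int a(|N|-c)^2\to0$;
\item[(iii)] $\limsup J^c(\sigma,\delta)\le J^c(\tilde\sigma,\tilde\delta)$ for every pair of measures admissible in $B$;
\item[(iv)] if $c=1$, then $\limsup\big((\frac{\pi}{2R'})^2\|\sigma\|_2^2+\|\delta\|_2^2\big)\le\|f\|_2^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $A$ be smooth and non-decreasing, equal to $\eta$ on $(-\infty,0]$ and to $1/\eta$ on $[\eta,\infty)$, and let $\mathcal A$ be a primitive of $A$. Let $u\in H^1(B;V)$ minimize the convex coercive functional
\[
\int_B\frac12\mathcal A(|\nabla u|^2-c^2)+\frac1{2\eta}(|u|-\lambda)_+^2-f\cdot u .
\]
Set $N=\nabla u$, $s=|N|^2-c^2$, $a=A(s)$, $\sigma=aN$ and $\delta=\eta^{-1}(|u|-\lambda)_+u/|u|$. The Euler--Lagrange equation is \eqref{eq:adm}. The map $(x,N)\mapsto A(|N|^2-c(x)^2)N$ is globally Lipschitz, and strongly monotone in $N$. The classical difference quotient method for the Neumann problem therefore gives $u\in H^2(B)$. Thus $a,N,\sigma,\delta\in H^1$, and the rows $\sigma^1,\dots,\sigma^n$ of $\sigma$ are tangent to $\partial B$.

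Since $\delta$ is a monotone Lipschitz function of $u$, we have $\sigma:\nabla\delta\ge0$. Squaring the equation gives
\begin{equation}\label{eq:square}
\|\dv\sigma\|_2^2+\|\delta\|_2^2\le\|f\|_2^2 .
\end{equation}
Testing it with $u$, and using $|u|\le\lambda+\eta|\delta|$, gives
\begin{equation}\label{eq:energy}
\int a|N|^2+\int\delta\cdot u=\int f\cdot u\le C .
\end{equation}

A field $U\in H^1(B;\R^d)$ tangent to $\partial B$ satisfies $\int(\dv U)^2\ge\int\sum_{i,j}\partial_iU_j\partial_jU_i$, see \cite[Theorem 3.1.1.1]{Gri}. By symmetry of second derivatives,
\[
\sum_{l,i,j}\partial_i\sigma^l_j\,\partial_j\sigma^l_i=a^2|\nabla N|^2+|N\nabla a|^2+a\nabla a\cdot\nabla|N|^2 .
\]
The last term equals $aA'(s)|\nabla s|^2+\frac12\nabla(a^2)\cdot\nabla(c^2)$. Dropping its non-negative part and integrating the rest by parts, we find
\begin{equation}\label{eq:bochner}
\|a\nabla N\|_2^2+\|N\nabla a\|_2^2\le\|\dv\sigma\|_2^2+C\kappa\|a\|_2^2 .
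\end{equation}

Let $v=\eta^{-1}(|N|-\sqrt{c^2+\eta})_+$. It vanishes outside the set $\{s>\eta\}$, on which $a=1/\eta$, and this set has measure at most $C\eta$ by \eqref{eq:energy}. Moreover $|\nabla v|\le a|\nabla N|+a|\nabla c|$. The Sobolev--Poincar\'e and H\"older inequalities, with \eqref{eq:bochner}, yield $\|v\|_2^2\le o(1)(1+\|a\|_2^2)$. The function $\Gamma=\int_{-4}^{s}A^2$ belongs to $W^{1,1}(B)$ and satisfies $0\le\Gamma\le4\eta^2+\eta a^2+v^2+4av$. Consequently
\begin{equation}\label{eq:Gamma}
\int\Gamma\le o(1)(1+\|a\|_2^2),\qquad a^2\nabla|N|^2=\nabla\Gamma+a^2\nabla(c^2).
\end{equation}

Fix $0<\beta<\pi/(2R')$ and let $Y(x)=2\beta\tan(\beta|x|)\,x/|x|$. Computing the radial and tangential eigenvalues shows that $2\nabla Y-Y\otimes Y\ge4\beta^2\,\mathrm{Id}$. The field $\sigma^\top\sigma Y$ is tangent to $\partial B$, so its divergence has zero integral. This reads
\[
2\int\sum_l\sigma^l\cdot\nabla Y\sigma^l=-2\int(\dv\sigma+N\nabla a)\cdot\sigma Y-\int a^2\,Y\cdot\nabla|N|^2 .
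\]
As $Y$ points outwards and $\Gamma\ge0$, we have $-\int Y\cdot\nabla\Gamma\le\int\Gamma\dv Y$. By Young's inequality, \eqref{eq:bochner} and \eqref{eq:Gamma},
\begin{equation}\label{eq:key}
4\beta^2\|\sigma\|_2^2\le4\|\dv\sigma\|_2^2+C'\kappa\|a\|_2^2+o(1)(1+\|a\|_2^2),
\end{equation}
with $C'$ depending only on $d,R',\beta$. Now $a\le\eta+2|\sigma|$ and $|N|\le c+\eta(1+v)$. Taking $\beta=\pi/(4R')$ and $\kappa_0$ small, we can absorb $\|a\|_2^2$ in \eqref{eq:key}. This proves (i), and shows that $v$ is bounded in $L^2$. When $\kappa=0$, letting $\eta\to0$ and then $\beta\to\pi/(2R')$ in \eqref{eq:key} and \eqref{eq:square} gives (iv).

The integrand in (ii) is at most $4\eta$ where $|N|\le c$, and at most $\eta(1+v)^2$ elsewhere, which proves (ii). For (iii), note that $c|\sigma|\le a|N|^2+4\eta$ and $\lambda|\delta|\le\delta\cdot u$. Hence $J^c(\sigma,\delta)\le\int f\cdot u+C\eta$ by \eqref{eq:energy}. The functions $u$ are bounded in $H^1$, and each weak limit $u_0$ satisfies $|\nabla u_0|\le c$ and $|u_0|\le\lambda$. Testing the equation of $(\tilde\sigma,\tilde\delta)$ with dilated and mollified copies of $u_0$ gives $\int f\cdot u_0\le J^c(\tilde\sigma,\tilde\delta)$.
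\end{proof}

We now compare two pairs which satisfy the conclusion of Lemma \ref{lem:osc}. Formally, testing the equation of a minimizer with $w\,Px$ eliminates $\delta$, and gives the scalar equation $m-\dv(mP^\top Px)=f\cdot Px$ for $m=|\sigma|$. We apply the method of \cite{Seis} to an approximate version of this equation.

\begin{lemma}\label{lem:compare}
Let $B=B_{R+1}$ and $0<t\le\frac12$. For $i=1,2$, let $(\sigma_i,\delta_i)$ be integrable and admissible in $B$, and write $\sigma_i=m_iE_i$ with $m_i=|\sigma_i|$ and $|E_i|=1$. Assume that there are weights $\rho_i>0$ such that
\[
J_1(\sigma_i,\delta_i)\le T_1+C_0t,\qquad \int_B\frac{m_i^2}{\rho_i}\le C_0,\qquad
\int_B\rho_i\,e(E_i,P_s)\le C_0s^2\quad\text{for }s\ge\sqrt t .
\]
Then, with $C$ depending also on $C_0$, every Lipschitz function $g$ satisfies
\[
\Big|\int g\,(m_1-m_2)\Big|\le C\Big(\frac{\|g\|_\infty}{\sqrt{\log(1/t)}}+t^{1/8}\Lip g\Big).
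\]
\end{lemma}
\begin{proof}
Let $\ell=\log(1/t)$. We have $|1-\hat k_1(\xi)|\le C_d\min(1,|\xi|^2)$, so Fourier series on $\T$ give
\[
\int_0^\infty\Theta(r)\,\frac{dr}{r^2}\le C\sum_\xi|\xi|\,|\hat f(\xi)|\,|\hat\phi(\xi)|\le C .
\]
We can thus fix $r\in[t^{1/2},t^{1/4}]$ such that $\Theta(r)\le Cr/\ell$.

For a scalar Lipschitz function $w$, test \eqref{eq:adm} with $\psi(x)=w(x)P_r(x)x$. With $Z_i(x)=E_i(x)^\top P_r(x)x$, this gives
\[
\int f\cdot\psi-\int m_i(w+Z_i\cdot\nabla w)=\int w\Big(\sigma_i:P_r-m_i+\sum_jx_j\big(\sigma_i:\partial_jP_r+\delta_i\cdot\partial_j\phi_r\big)\Big).
\]
Since $\int\partial_jk_r=0$, the value of $\sigma_i:\partial_jP_r+\delta_i\cdot\partial_j\phi_r$ at $x$ is
\[
-\int\partial_jk_r(x-z)\Big[m_i(x)-\sigma_i(x):P(z)+\lambda|\delta_i(x)|-\delta_i(x)\cdot\phi(z)\Big]dz,
\]
and the bracket is non-negative. By \eqref{eq:kernel} and \eqref{eq:gap}, the right-hand side of the tested equation is bounded in absolute value by $Cr^{-1}(t+\Theta(r))\|w\|_\infty$. Subtracting the equations for $i=1,2$, we get
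\begin{equation}\label{eq:scalar}
\Big|\int w(m_1-m_2)+\int(m_1Z_1-m_2Z_2)\cdot\nabla w\Big|\le\frac C\ell\|w\|_\infty .
\end{equation}

Consider the scales $s=r,2r,4r,\dots$, up to the first one exceeding the diameter of $B$. There are at most $C\ell$ of them. Let $G_i$ be the maximum of $s^{-1}e(E_i,P_s)^{1/2}$ over these scales. The hypotheses give $\int\rho_iG_i^2\le C\ell$, and hence
\begin{equation}\label{eq:max}
\int m_iG_i\le C\sqrt\ell .
\end{equation}
If $|x-y|\le s$, then $|E_2(y)-P_s(x)|^2\le3\,e(E_2(y),P_s(y))$ by \eqref{eq:kernel} and Jensen's inequality. We use this at the smallest scale $s\ge|x-y|$, together with $|E_1-P_s|\le sG_1$ and $|E_i-P_r|\le rG_i$, and obtain
\begin{equation}\label{eq:twopoint}
|Z_1(x)-Z_2(y)|\le C(r+|x-y|)\big(1+G_1(x)+G_2(y)\big).
\end{equation}

Endow $B$ with the distance $D(x,y)=\log(1+|x-y|/r)$, whose maximum $D_*$ is at most $C\ell$. Add a point $*$ at distance $D_*$ from all the others. We may assume that $\int m_1\ge\int m_2$, and we add the missing mass to $m_2$ at the point $*$. By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{Vil}, there are a coupling $\gamma$ of the two measures and a function $w$, which is $1$-Lipschitz for $D$, such that $w(*)=0$ and $w(x)-w(y)=D(x,y)$ for $\gamma$-almost every $(x,y)$. In particular $|w|\le D_*$, and $\Lip w\le1/r$ on $B$.

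As $m_1,m_2$ are absolutely continuous, we may restrict attention to interior points where $w$ is differentiable. If $y=*$, then $w$ is maximal at $x$ and $\nabla w(x)=0$. If $y\in B$ and $y\ne x$, then $\nabla w(x)=\nabla w(y)=\nabla_xD(x,y)$. So for $\gamma$-almost all $(x,y)\in B\times B$, including the diagonal, the two gradients agree and have norm at most $1/(r+|x-y|)$. By \eqref{eq:scalar}, \eqref{eq:twopoint} and \eqref{eq:max},
\[
\int D\,d\gamma=\int w(m_1-m_2)\le C+\int_{B\times B}\frac{|Z_1(x)-Z_2(y)|}{r+|x-y|}\,d\gamma\le C\sqrt\ell .
\]
The pairs with $y=*$ or $|x-y|>t^{1/8}$ have $D\ge\ell/8$, so their total mass is at most $C/\sqrt\ell$. The conclusion follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $q\in\{0,1\}$ and $f\in L^2(\Omega;V)$. Then $J_q$ has a unique minimizer $(\sigma,\delta)$ among admissible pairs of measures. It belongs to $L^2$ and satisfies \eqref{eq:L2}. Every $\eps$-solution with $\eps\le\frac12$ satisfies \eqref{eq:log}.
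\end{theorem}
\begin{proof}
A balanced competitor is also a competitor for $q=1$ and $\lambda=2R$, with the same excess cost. So we may assume $q=1$. By Lemma \ref{lem:corr}, for uniqueness and \eqref{eq:log} it suffices to compare two pairs $(\tilde\sigma_i,\tilde\delta_i)$ admissible for $f$, with cost at most $T_1+\eps$ and $\eps$ small. Set $t=\sqrt\eps$, $h=\eps^{1/32}$, $\ell=\log(1/\eps)$ and $B=B_{R+1}$.

Let $g$ be smooth with compact support in the interior of $B$, and such that
\begin{equation}\label{eq:g}
|g|\le1,\qquad|\nabla g|\le C/h,\qquad|\nabla^2g|\le C/h^2 .
\end{equation}
Proposition \ref{prop:approx} applies to $c_1=1-tg$ and $c_2=1+tg$. For $\eta$ small enough it provides pairs $(\sigma_i,\delta_i)$, with $\sigma_i=a_iN_i$, for which the norms in (i) are at most $C$, the integral in (ii) is at most $t$, and
\[
J^{c_i}(\sigma_i,\delta_i)\le J^{c_i}(\tilde\sigma_i,\tilde\delta_i)+\eps .
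\]
It follows that $J_1(\sigma_i,\delta_i)\le T_1+Ct$. Since also $J_1(\sigma_i,\delta_i)\ge T_1$, we get
\begin{equation}\label{eq:sandwich}
\int g|\tilde\sigma_1|\le\int g|\sigma_1|+2t,\qquad\int g|\tilde\sigma_2|\ge\int g|\sigma_2|-2t .
\end{equation}

We check the other hypotheses of Lemma \ref{lem:compare}, omitting the index $i$. Let $\omega=\min(a,1)$ and $\rho=\omega a$. Then $\int|\sigma|^2/\rho=\int|N|^2\max(a,1)\le C$. The field $\rho N=\omega\sigma$ is tangent to $\partial B$, and
\[
|\dv(\omega\sigma)|\le\omega\big(|\dv\sigma|+|N\nabla a|\big),\qquad\text{so that}\qquad\int\frac{|\dv(\rho N)|^2}\rho\le C .
\]
By (ii) and \eqref{eq:gap},
\[
\int\rho\,e(N,P)\le\int a(1-|N|)^2+2\int(|\sigma|-\sigma:P)\le Ct .
\]
Lemma \ref{lem:osc} now gives $\int\rho\,e(N,P_s)\le Cs^2$ for $s\ge\sqrt t$. The same bound holds for the unit direction $E$ of $N$, because $e(E,Q)\le4e(N,Q)$. Lemma \ref{lem:compare} and \eqref{eq:sandwich} therefore yield
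\begin{equation}\label{eq:dens}
\int g\,\big(|\tilde\sigma_1|-|\tilde\sigma_2|\big)\le C/\sqrt\ell .
\end{equation}

To pass to the flows, let $\zeta$ be a matrix field with $|\zeta|\le1$ and $\Lip\zeta\le h^{-1/2}$. Fix a smooth cutoff $\chi$, equal to $1$ on $\Omega$ and supported in the interior of $B$. The function $g=\chi\,(\varrho_h*\zeta):(\varrho_h*P)$ satisfies \eqref{eq:g}. Write $\tilde\sigma_i=\tilde E_i|\tilde\sigma_i|$. By \eqref{eq:gap} with $\psi=\varrho_h*\phi$,
\[
\int|\tilde E_i-\varrho_h*P|^2\,d|\tilde\sigma_i|\le2\eps+Ch .
\]
Hence $\int\zeta:\tilde\sigma_i$ and $\int g|\tilde\sigma_i|$ differ by at most $C\sqrt h$, and \eqref{eq:dens} gives
\[
\int\zeta:(\tilde\sigma_1-\tilde\sigma_2)\le C/\sqrt\ell .
\]
This bounds $\|\tilde\sigma_1-\tilde\sigma_2\|_\flat$. If $|\psi|\le1$ and $\Lip\psi\le1$, the same inequality applies to a fixed multiple of $\nabla(\varrho_{\sqrt h}*\psi)$. Then \eqref{eq:adm} gives $\|\tilde\delta_1-\tilde\delta_2\|_\flat\le C/\sqrt\ell+C\sqrt h$. This proves \eqref{eq:log}, and uniqueness follows by letting $\eps\to0$.

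Finally, apply Proposition \ref{prop:approx} in $B_R$ with $c=1$. A weak $L^2$ limit of the pairs is a minimizer in $B_R$ which satisfies \eqref{eq:L2}. The minimizer in $\Omega$ is also a minimizer in $B_R$, as observed after \eqref{eq:gap}. The two coincide by uniqueness for the domain $B_R$.
\end{proof}

\subsection{Quadratic penalization}

Here $\delta$ is determined by strict convexity, and the flow solves a balanced problem.

\begin{theorem}\label{thm:quad}
Let $q=2$ and $f\in L^2(\Omega;V)$. Then the minimizer $(\sigma,\delta)$ is unique and satisfies \eqref{eq:L2}, and every $\eps$-solution with $\eps\le\frac12$ satisfies \eqref{eq:log}. If moreover $\|f\|_{BV(\Omega)}\le M$, the right-hand side of \eqref{eq:log} can be replaced by $C\eps^{\alpha/2}$, with $\alpha$ as in Theorem \ref{thm:holder}.
\end{theorem}
\begin{proof}
Let $\phi$ now be the maximizer for $T_2$. Every pair admissible for $f$ with finite cost satisfies
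\[
J_2(\tilde\sigma,\tilde\delta)-T_2=\Big[\int|\tilde\sigma|-\int(f-\tilde\delta)\cdot\phi\Big]+\frac\lambda2\Big\|\tilde\delta-\frac\phi\lambda\Big\|_2^2,
\]
and the bracket is non-negative by \eqref{eq:dual}. So for any minimizer, $\delta=\phi/\lambda$ and $\sigma$ is the optimal balanced flow for $f_0=f-\delta$. Since $\lambda\int f_0\cdot\delta=\int|\sigma|\ge0$, we have $\|f_0\|_2^2+\|\delta\|_2^2\le\|f\|_2^2$. Uniqueness and \eqref{eq:L2} follow from Theorem \ref{thm:main}.

If the pair has cost at most $T_2+\eps$, then $\|\tilde\delta-\delta\|_2\le C\sqrt\eps$ and $\int(\tilde\delta-\delta)=0$. By \eqref{eq:dual} there is a flow $\tau$ with $-\dv\tau=\tilde\delta-\delta$ and $\int|\tau|\le C\sqrt\eps$. Then $\tilde\sigma+\tau$ is a $C\sqrt\eps$-solution of the balanced problem for $f_0$. As $\delta$ is $1/\lambda$-Lipschitz, $\|f_0\|_{BV}\le\|f\|_{BV}+C$. We conclude by Lemma \ref{lem:corr} and Theorems \ref{thm:main} and \ref{thm:holder}.
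\end{proof}

\section{Convergence of the discretization}\label{sec:disc}

Let $\Omega$ be a box, with a Cartesian grid of steps $h_1,\dots,h_d\le h\le\frac12$ and cell volume $w$. Let $\nabla_h=(D_1,\dots,D_d)$ be the forward difference operator, with $D_l=0$ on the last layer in direction $l$, and let $-\dv_h$ be its adjoint. A grid function $u$ is identified with the measure giving mass $w\,u(x)$ to each node $x$. For $q\in\{1,2\}$, the scheme of \cite[Section 4]{TMM} is
\[
T_q^h=\min\Big\{w\sum_x\Big(|\sigma_h(x)|+\frac\lambda q|\delta_h(x)|^q\Big)\ :\ -\dv_h\sigma_h+\delta_h=f_h\Big\}.
\]
Its dual is \eqref{eq:dual}, with $\nabla_h$ and weighted sums in place of $\nabla$ and integrals \cite[Proposition 4.1]{TMM}. We assume $\|f_h-f\|_\flat\le Ch$, which holds for instance if $f_h$ is obtained by moving the mass of $f$ to the nearest node.

\begin{proposition}
Any discrete minimizer satisfies
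\[
\|\sigma_h-\sigma\|_\flat+\|\delta_h-\delta\|_\flat\le C/\sqrt{\log(1/h)} .
\]
If $q=2$ and $\|f\|_{BV(\Omega)}\le M$, the right-hand side can be replaced by $Ch^{\alpha/4}$.
\end{proposition}
\begin{proof}
We may assume that $h$ is small. Let $s=\sqrt h$. Replacing $\varrho_s$ by an average of its translates by vectors of length $O(h)$ changes it by $O(hs^{-d-1})$, on a ball of radius $O(s)$. In particular $w\sum_x\varrho_s(\cdot-x)=1+O(s)$, the sum being over the infinite grid.

We first show that $T_q^h\le T_q+Cs$. Extend a discrete optimal potential $\phi_h$ to the infinite grid by projection onto $\Omega$, which preserves $|\nabla_h\phi_h|\le1$. Its multilinear interpolant $\bar\phi$ is $\sqrt d$-Lipschitz. It is also bounded by $C$: for $q=2$ this follows from the Lipschitz bound and the non-negativity of the dual value. We have $\partial_l\bar\phi=\sum_xD_l\phi_h(x)\,b_l(\cdot-x)$, where $b_l\ge0$ has integral $w$ and support in $B_{\sqrt dh}$. Hence
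\[
\nabla(\varrho_s*\bar\phi)=w\sum_x\nabla_h\phi_h(x)\,\varrho_s(\cdot-x)+O(s).
\]
So $(1+Cs)^{-1}\varrho_s*\bar\phi$ is admissible in \eqref{eq:dual}, and its value is at least $T_q^h-Cs$.

Next, spread the $l$-th column of the atom of $\sigma_h$ at $x$ uniformly on the segment $[x,x+h_le_l]$. By optimality, this column vanishes on the last layer in direction $l$. We obtain a measure $\bar\sigma$ such that $(\bar\sigma,\delta_h)$ is admissible for $f_h$. By the initial remark and the Cauchy--Schwarz inequality,
\[
\int|\varrho_s*\bar\sigma|\le(1+Cs)\,w\sum_x|\sigma_h(x)|,\qquad
\int|\varrho_s*\delta_h|^q\le(1+Cs)\,w\sum_x|\delta_h(x)|^q .
\]
Push the mollified pair into $\Omega$ by a homothety of ratio $1-Cs$, multiplying the flow by this ratio. The result is a $Cs$-solution, at $\|\cdot\|_\flat$-distance at most $Cs$ from $(\sigma_h,\delta_h)$. Theorems \ref{thm:main} and \ref{thm:quad} apply to it.
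\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

In this section $q=0$. The first example concerns the constants, and the second one the choice of the matrix norm.

\begin{example}[The constant in \eqref{eq:L2}]
Let $\Omega=B_R$ and $R'<R$, and choose a cylinder $[-R',R']\times D\subset\Omega$ and a unit vector $v\in V$. On the cylinder set
\[
f=\sin\Big(\frac{\pi x_1}{2R'}\Big)v,\qquad\sigma=\frac{2R'}\pi\cos\Big(\frac{\pi x_1}{2R'}\Big)v\otimes e_1,
\]
and extend both by zero. The potential $x_1v$ shows that $\sigma$ is optimal, and $\|\sigma\|_2=\frac{2R'}\pi\|f\|_2$. Thus the constant in \eqref{eq:L2} cannot be improved. If $d\ge2$, adding $t$ times a smooth divergence-free field supported inside the cylinder raises the cost by $O(t^2)$. The exponent in Theorem \ref{thm:holder} therefore cannot exceed $\frac12$.
\end{example}

\begin{example}[The operator norm]
Suppose that $\nabla\phi$ is measured by the operator norm, and $\sigma$ by the nuclear norm, as in \cite{Cio2} and \cite[Remark 4.7]{TMM}. Take $d=n=2$, $\Omega=B_2$ and $f=-\nabla\rho$, where $\rho\ge0$ is smooth, compactly supported in the interior of $\Omega$, and equal to $1$ on $B_1$. The potential $\phi(x)=x$ shows that every admissible flow with symmetric positive semi-definite values is optimal. Two such flows are
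\[
\rho\,\mathrm{Id}\qquad\text{and}\qquad(\rho-\mathbf 1_{B_1})\,\mathrm{Id}+x^\perp\otimes x^\perp\,\mathcal H^1|_{\partial B_1}.
\]
For this norm, minimizers can thus be non-unique and singular even for smooth data.
\end{example}

We return to the Frobenius norm, and show that the exponent $2$ cannot be lowered in the absolute continuity statement. In the construction, the second component of the potential acts as a thin lens which bends the rays of the first one. A lens of thickness $\theta$ requires sources of size $\theta^{-1/2}$, which are small in $L^p$ when $p<2$.

\begin{theorem}\label{thm:singular}
Let $d=n=2$ and $\Omega=[-2,2]\times[-4,4]$. There is $f\in\bigcap_{1\le p<2}L^p(\Omega;V)$, with zero mean, for which no optimal flow is absolutely continuous.
\end{theorem}
\begin{proof}
\emph{A model problem.} Fix $p\in[1,2)$ and an interval $I=[x_0,x_1]$ of length $l$. For $(x,z)\in I\times\R$, let $t=(x-x_0)/l$ and define $\zeta$ by $z=\zeta+\frac t2\sin\zeta$. The functions
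\[
U^0=-\frac{\cos\zeta}{2l}+\frac{t\sin^2\zeta}{8l},\qquad \rho=\frac{2+\cos\zeta}{2+t\cos\zeta}\in\Big[\frac12,\frac32\Big]
\]
satisfy $U^0_z=\sin\zeta/(2l)$, $2U^0_x+(U^0_z)^2=0$ and $\rho_x+(\rho U^0_z)_z=0$. Moreover $\rho(x_0,z)=1+\frac12\cos z$ and $\rho(x_1,z)=1$.

Let $\chi(x)$ increase from $0$ to $1$ on $[x_0+\theta,x_0+2\theta]$, decrease back to $0$ on $[x_1-2\theta,x_1-\theta]$, and be locally constant elsewhere. For both transitions we use rescalings of $\big(1+\exp(\frac1\tau-\frac1{1-\tau})\big)^{-1}$, $0<\tau<1$. Then $|\chi'|^{1/2}$ is smooth, and $\chi(1-\chi)/|\chi'|$ is smooth and $O(\theta)$ on the closed transition intervals. Define $U=\chi(U^0-\frac1{2l})$ on the left half of $I$, and $U=\chi(U^0+\frac1{2l})-\frac1l$ on the right half. The function $-2U_x-U_z^2$ vanishes outside the transitions. On the first and on the second one it equals, respectively,
\begin{gather*}
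|\chi'|\cos^2\frac\zeta2\,\Big[\frac{2-t\sin^2\frac\zeta2}{l}+\frac{\chi(1-\chi)}{|\chi'|}\frac{\sin^2\frac\zeta2}{l^2}\Big],\\
|\chi'|\sin^2\frac\zeta2\,\Big[\frac{2+t\cos^2\frac\zeta2}{l}+\frac{\chi(1-\chi)}{|\chi'|}\frac{\cos^2\frac\zeta2}{l^2}\Big].
\end{gather*}
The brackets are at least $1/l$. So this function has a smooth square root which changes sign under $z\mapsto z+2\pi$. The primitive $W$ of this root in $z$, with $W(x,0)=0$, is $4\pi$-periodic, and
\begin{equation}\label{eq:model}
2U_x+U_z^2+W_z^2=0 .
\end{equation}
The functions $\rho_x+(\rho U_z)_z$ and $(\rho W_z)_z$ are $O(\theta^{-1/2})$, and are supported in strips of total width $O(\theta)$. Their $L^p$ norms over a period therefore tend to $0$ with $\theta$.

\emph{An exact potential.} Fix $\theta$. For an integer $\omega$, let $v(x,y)=\omega^{-2}W(x,\omega y)$, and solve
\begin{equation}\label{eq:eik}
u_x=\big(1-|\nabla v|^2-u_y^2\big)^{1/2}
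\end{equation}
with $u(x_0,\cdot)=x_0$. Write $u=x+\omega^{-2}U^\omega(x,\omega y)$. As $\omega\to\infty$, the Hamiltonian of the equation for $U^\omega$ converges locally smoothly to that of \eqref{eq:model}, whose solution $U$ is smooth and periodic on $I\times\R$. By the method of characteristics, $U^\omega$ exists and is smooth for large $\omega$, and $U^\omega\to U$ in $C^2$.

The map $\phi=(u,v)$ satisfies $|\nabla\phi|=1$. As $\omega\to\infty$, $u_x\to1$ uniformly and $u_y(x_1,\cdot)\to0$ in $C^1$. If $A\in C_c^\infty(\R)$ and $a(x,y)=A(y)\rho(x,\omega y)$, then uniformly
\[
\dv(a\nabla\phi)=A(y)\,\big(\rho_x+(\rho U_z)_z,\ (\rho W_z)_z\big)(x,\omega y)+o(1).
\]

\emph{Iteration.} Let $I_j=[1+2^{-j},1+2^{1-j}]$ and $p_j=2-1/j$. Let $A_0\ge0$ be smooth, supported in $(-4,4)$ and equal to $1$ on $[-\pi,\pi]$. Set $\gamma_1=\omega_0=1$. Given $A_{j-1}$ and $\gamma_j$, apply the above on $I_j$ with $A=A_{j-1}$. Choose $\theta$, and then $\omega_j\ge3\omega_{j-1}$, so that
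\begin{equation}\label{eq:stage}
u_x>\tfrac12,\qquad\|u_y(x_1,\cdot)\|_{C^1}<\gamma_j,\qquad\|\dv(a\nabla\phi)\|_{L^{p_j}(I_j\times\R)}<2^{-j}.
\end{equation}
This fixes $a$ and $v$ on $I_j\times\R$. At the left end of $I_j$, $a$ equals $A_j:=A_{j-1}(1+\frac12\cos\omega_jy)$. By continuous dependence of characteristics, there is $\gamma_{j+1}>0$ with the following property: for every smooth $4\pi$-periodic initial datum with $\|u_y(x_0,\cdot)\|_{C^1}<\gamma_{j+1}$, the solution of \eqref{eq:eik} exists on $I_j$, satisfies \eqref{eq:stage}, and has gradient bounded in $C^1$ by a constant depending only on $j$.

For each $J$, set $\phi^J=(x,0)$ and $a^J=A_J(y)$ for $0\le x\le1+2^{-J}$. Continue them by solving \eqref{eq:eik} successively on $I_J,\dots,I_1$. Extend $\phi^J$ oddly and $a^J$ evenly in $x$. Let $\beta(x)\ge0$ be smooth, equal to $1$ for $|x|\le\frac32$ and to $0$ for $|x|=2$, and put
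\[
\sigma^J=\beta a^J\nabla\phi^J,\qquad f^J=-\dv\sigma^J,\qquad\text{so that}\qquad\int|\sigma^J|=\int f^J\cdot\phi^J .
\]
The sequence $f^J$ is bounded in every $L^p$ with $p<2$, and $\int a^J(x,y)\,dy$ is bounded uniformly in $x$ and $J$. Along a subsequence, $f^J\rightharpoonup f$ in these spaces, $\phi^J\to\phi=(u,v)$ uniformly, and $\sigma^J\rightharpoonup\sigma$ as measures. Then $\sigma$ is admissible for $f$ and $\int|\sigma|\le\int f\cdot\phi$, so $\sigma$ and $\phi$ are optimal.

The measure $\sigma$ does not charge the lines $|x|=1$. Away from them $\nabla\phi$ is locally Lipschitz, $u_x\ge\frac12$ and $\sigma=\nabla\phi\,|\sigma|$. On $\{|x|<1\}$ we have $u=x$ and $|\sigma|=dx\otimes A_0\mathfrak r$, where $\mathfrak r$ is the Riesz product $\prod_j(1+\frac12\cos\omega_jy)$. Since $\omega_{j+1}\ge3\omega_j$ and the coefficients are not square summable, $\mathfrak r$ is a non-zero singular measure \cite[Chapter V, Section 7]{Zyg}.

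Suppose that $\tilde\sigma\in L^1$ is optimal. Then $\tilde\sigma=\nabla\phi\,|\tilde\sigma|$, so $b=|\sigma|-|\tilde\sigma|$ solves $\dv(b\nabla u)=0$ with no flux through $\partial\Omega$. With $x$ as time, this is a continuity equation for $bu_x$, with locally Lipschitz velocity on $\{|x|>1\}$ and zero datum at $|x|=2$. Hence $b=0$ there. The equation then reduces to $\partial_xb=0$ with $b$ compactly supported, so $b=0$. This contradicts the singularity of $\mathfrak r$.
\end{proof}

\section{Conclusions}

For square integrable data, the vector valued transport problems of \cite{TMM} have a unique optimal flow. This flow is square integrable, is stable under perturbations of the data, and is the limit of the finite difference flows. The examples show that uniqueness depends on the choice of the Frobenius norm, and that absolute continuity is lost below $L^2$.

Some questions remain. The exponent $\alpha$ given by our proof is small, and we have not tried to optimize it. We do not know whether the logarithm in \eqref{eq:log} can be replaced by a power for all $L^2$ data, or for data of bounded variation when $q=1$. Theorem \ref{thm:singular} also leaves open whether the optimal flow, although possibly singular, remains unique for $L^p$ data with $p<2$.

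\end{document}
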